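\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\mb}{\mathbf}
\newcommand{\dk}{d_{\rm Kol}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Homoscedasticity test for arbitrary fixed designs]{The coefficient of variation test for arbitrary fixed designs: exact range of validity and optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Homoscedasticity, high-dimensional regression, design matrix, Berry--Esseen bound, Stein's method}

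\begin{abstract}
Bai, Pan and Yin obtained a normal limit for the coefficient of variation of the squared residuals under a fixed $n\times p$ design, assuming symmetric errors and $p/n\to y<1$. We find the exact conditions that replace these two. For homoscedastic errors with eight moments and at least five support points, the normal limit holds for all designs if and only if the third moment vanishes and $(n-p)/n^{3/4}\to\infty$. For skewed errors we identify the correct approximating law, which need not be normal. With twelve moments the Kolmogorov error is $O(n^{3/2}/(n-p)^2)$, uniformly in the design and also under bounded heteroscedasticity. This order is attained for normal errors.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{A brief review of the coefficient of variation test}

We work with the linear model
\begin{equation}
y_i=\mb x_i\beta+\sigma_i\xi_i,\qquad i=1,\dots,n.
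\end{equation}
The rows $\mb x_i$ form a nonrandom $n\times p$ matrix $\mb X$ of rank $p<n$, the $\sigma_i$ are positive, and the $\xi_i$ are i.i.d.\ with a fixed law of mean $0$ and variance $1$. The hypothesis of interest is
\[
H_0:\ \sigma_1=\dots=\sigma_n .
\]

The tests of Breusch and Pagan \cite{BP} and White \cite{White} were designed for fixed $p$. For large $p$, Li and Yao \cite{LY} proposed the squared coefficient of variation $T$ of the squared least squares residuals, and studied it for normal errors and a normal random design. Bai, Pan and Yin \cite[Theorem 2.1]{BPY} gave a central limit theorem for $T$ under a fixed design, for symmetric errors with eight moments and $p/n\to y\in[0,1)$. Theirs is the closest earlier result. Later proposals change the statistic: Shinkyu \cite{Shinkyu} uses Lasso residuals with normal errors and covariates, and Zhou and Zou \cite{ZZ} study the Newey--Powell test. We know of no earlier work that decides when the fixed design theorem holds, or finds its rate.

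This paper answers both questions. Symmetry can be weakened to $\E\xi_1^3=0$, and the condition on the dimension to $(n-p)/n^{3/4}\to\infty$. Neither can be weakened further. With skewed errors the normal limit can fail even when $p=1$, and we give an approximation that remains valid for every design. We also determine the worst-case rate of convergence.

The proof uses Stein's method in place of the moment method of \cite{BPY}. We resample one variable at a time, as in Chatterjee \cite{Chat}. The jump in Stein's equation is handled by the antisymmetry argument of Shao and Zhang \cite{SZ,Zhang}, and variances are estimated by contractions, as in \cite{NPR}. Our general bound is a quartic analogue of the operator norm bound of G\"otze and Tikhomirov \cite{GT} for quadratic forms. Kolmogorov bounds for multilinear forms under fourth moments appear in \cite{PS,Dobler}. Here that would mean sixteen moments of $\xi_1$. We reach twelve by a Bernoulli splitting; see \cite{BC} for a different splitting used for polynomials. The possible limit laws of general polynomials, including non-normal ones, are described in \cite{HMP}.

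Section 2 contains the theorems and some examples, and Section 3 the proofs.

\section{Main Theorems and Examples}

\subsection{The main theorem}

Let $\mb P=(p_{ij})=\mb I_n-\mb X(\mb X'\mb X)^{-1}\mb X'$ and $\mb D={\rm diag}(\sigma_1,\dots,\sigma_n)$. Every orthogonal projection of rank $n-p$ is the matrix $\mb P$ of some design. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm of a vector or array, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_q$ for the $L^q$ norm. Put
\[
\mb A=(a_{ij})=\frac{\mb P\mb D}{\|\mb P\mb D\|},\quad \mb B=(b_{ij})=\mb A\mb A',\quad m=\tr\mb B,\quad h=\max_ib_{ii},\quad w_i=\sum_ja_{ij}^3 .
\]
Then $h\le1\le m$. Under $H_0$ we have $\mb A=\mb B=\mb P$ and $m=n-p$.

The residual vector is proportional to $r=\mb A\xi$. With $Q_k=\sum_ir_i^k$, the statistic is
\[
T=\frac{\sum_i(r_i^2-Q_2/n)^2}{Q_2^2/n}=\frac{nQ_4}{Q_2^2}-1 .
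\]
We assume $\E\xi_1^8<\infty$ throughout, and set $\nu_3=\E\xi_1^3$ and
\[
\lambda=\frac{\E Q_4}{\E Q_2^2},\quad F=Q_4-\lambda Q_2^2,\quad s^2=\Var F,\quad a=n\lambda-1,\quad b=\Big(\frac{ns}{\E Q_2^2}\Big)^2 .
\]
Thus $a$ and $b$ are the delta method constants of \cite{BPY}, computed from the exact moments. Only designs with $b>0$ are considered. Let $T^*=(T-a)/\sqrt b$, with $T^*=0$ if $r=0$.

Let $Z$ be a standard normal variable independent of everything else, with distribution function $\Phi$ and density $\phi$. Define
\begin{equation}
\ell_j=\frac{\E F\xi_j}{s},\qquad \tau=(1-|\ell|^2)^{1/2},\qquad H(x)=\Pr\Big(\sum_j\ell_j\xi_j+\tau Z\le x\Big).
\end{equation}
For symmetric errors $\ell=0$ and $H=\Phi$, because $F$ is even. The Kolmogorov distance is denoted by $\dk$.

\begin{thm}\label{th1}
Suppose that the support of $\xi_1$ has at least five points and that $\max_i\sigma_i\le\kappa\min_i\sigma_i$ for a fixed $\kappa$.
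\begin{enumerate}
\item[(i)] If $(n-p)/n^{3/4}\to\infty$, then $\dk(T^*,H)\to0$ for every sequence of designs. In this case $T^*\cd Z$ if and only if $\nu_3|\mb A'w|_\infty/s\to0$.
\item[(ii)] If $\E\xi_1^{12}<\infty$, then for all $n$, $p$ and $\mb X$,
\[
\dk(T^*,H)\le \frac{Cn^{3/2}}{(n-p)^2},
\]
where $C$ depends only on $\kappa$ and the law of $\xi_1$. If $\nu_3=0$, the same bound holds for $\dk(T^*,\Phi)$.
\item[(iii)] Assume $H_0$, and let $1\le p=p_n\le n-2$. Then $T^*\cd Z$ for every sequence of $n\times p$ designs if and only if
\[
\nu_3=0\quad\text{and}\quad (n-p)/n^{3/4}\to\infty .
\]
\item[(iv)] Assume $H_0$ and normal errors. There are absolute constants $c,C>0$ such that, whenever $1\le p\le n-2$,
\[
c\min\Big\{1,\frac{n^{3/2}}{(n-p)^2}\Big\}\le\sup_{\mb X}\dk(T^*,\Phi)\le C\min\Big\{1,\frac{n^{3/2}}{(n-p)^2}\Big\}.
\]
\end{enumerate}
\end{thm}

The upper bounds come from a result for individual designs, which needs no assumption on the support, on the $\sigma_i$ or on $p$. A \emph{flattening} of an array $f$ of order at least two is a matrix obtained by dividing its indices into two nonempty groups. Let $\|f\|$ be the largest operator norm of a flattening. For a symmetric array $K$ of order four put
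\[
K^{[2]}_{jk}=\sum_lK_{jkll},\qquad K^{[1]}_j=\sum_lK_{jlll},\qquad \|K\|_*=\|K\|+\|K^{[2]}\| .
\]
Taking the symmetric coefficient array $K$ of $F=\la K,\xi^{\otimes4}\ra$, define
\[
\theta=\|K\|_*/s+m^{-1/2}.
\]

\begin{thm}\label{th2}
The following hold, with $C$ depending only on the law of $\xi_1$.
\begin{enumerate}
\item[(i)] $\theta\le Ch/s$.
\item[(ii)] If $\theta\to0$, the L\'evy distance between the law of $T^*$ and $H$ tends to zero. In this case $T^*\cd Z$ if and only if $|\ell|_\infty\to0$.
\item[(iii)] Let $\E\xi_1^{12}<\infty$. If $\tau>0$, then $\dk(T^*,H)\le C\theta/\tau^3$. If $\nu_3=0$, then $\dk(T^*,\Phi)\le C\theta$.
\item[(iv)] Under $H_0$ with normal errors, $T^*\cd Z$ along a given sequence of designs if and only if $\theta\to0$.
\end{enumerate}
\end{thm}

\begin{remark}
We prove Theorem \ref{th1}(i) and (ii) with $n^{3/2}/(n-p)^2$ replaced by the smaller quantity
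\begin{equation}\label{gamma}
\gamma=\frac{\max_ip_{ii}}{(\sum_{i,j}p_{ij}^4)^{1/2}}\le\frac{n^{3/2}\max_ip_{ii}}{(n-p)^2}.
\end{equation}
The inequality holds because $\sum_ip_{ii}^4\ge(n-p)^4/n^3$. For designs with $\max_ip_{ii}=O((n-p)/n)$ it is therefore enough that $(n-p)/\sqrt n\to\infty$.
\end{remark}

\begin{remark}
Under $H_0$, the quantities $a$, $b$ and $H$ are determined by $\mb X$ and the law of $\xi_1$. In the setting of Theorem \ref{th1}(i), the quantiles of $H$ thus give a test of asymptotically correct size for every design. As in \cite{BPY}, the calibration presupposes knowledge of the standardized error distribution.
\end{remark}

\subsection{Some examples}

Both examples are under $H_0$.

\begin{example}[Skewed errors]\label{ex1}
Let $x=2^{-1/2}(1,m^{-1/2},\dots,m^{-1/2})'\in\mathbb R^{m+1}$ and $\mb P=(\mb I_{m+1}-xx')\oplus\mb 0_{p-1}$. For $p=1$ this is regression on the single covariate $x$. For $2\le i\le m+1$ we have $p_{1i}=-1/(2\sqrt m)$ and $w_i=1+O(1/m)$. Hence
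\[
(\mb Pw)_1=-\sqrt m/2+O(1),
\]
whereas $s\le C\sqrt m$ by Lemma \ref{norms}. The criterion in Theorem \ref{th1}(i) fails whenever $\nu_3\ne0$, because the single error $\xi_1$ carries a fixed share of the variance.

On the other hand, $|(\mb Pw)_j|\le1+\{n(1-p_{jj})\}^{1/2}$ for every design, and $s\ge c\sqrt n$ when $p/n\to0$ by Lemma \ref{lower}. So skewness does no harm if the largest leverage tends to zero.
\end{example}

\begin{example}[Small supports]
If $\xi_1=\pm1$ and the only covariate is the intercept, then $T=4\bar\xi^2/(1-\bar\xi^2)$, so $nT\cd4Z^2$. Next let $\xi_1$ be symmetric, with $\xi_1^2$ equal to $2$ with probability $1/4$ and to $2/3$ otherwise, and let $\mb P=\mb I_{n-1}\oplus0$. If $\hat q$ is the proportion of $i<n$ with $\xi_i^2=2$, then
\[
\frac{(n-1)Q_4}{Q_2^2}=\frac43-\frac{(1-4\hat q)^2}{3(1+2\hat q)^2},
\]
and again no normalization gives a normal limit.

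Hence five support points cannot be reduced to four in Theorem \ref{th1}, and \cite[Theorem 2.1]{BPY} needs a nondegeneracy condition. The proof there takes the variance to be of order $n$. By Theorem \ref{th2}, $s\to\infty$ is already enough for symmetric errors.
\end{example}

\section{Proof of the Main Theorems}

We first prove a Berry--Esseen bound for multilinear forms in which a linear term is left unchanged. We then expand quartic polynomials in $\xi$ as such forms and estimate their norms and variances. The theorems follow in the last two subsections. The positive constants $c,C$ may change from line to line.

\subsection{The asymptotic distribution of multilinear forms}

Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ centered vectors in $\mathbb R^d$ with identity covariance. In this subsection constants depend only on the law of $\zeta_1$. The coordinates are indexed by pairs $(j,u)$, and we call $j$ the \emph{site} of the index.

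\begin{definition}
A \emph{form} is a variable $R=\sum_{q=1}^4\la f_q,\zeta^{\otimes q}\ra$ whose kernels $f_q$ are symmetric and vanish when two indices have the same site. It is \emph{linear} if $f_2=f_3=f_4=0$. It is \emph{regular} if $f_2,f_3,f_4$ involve only coordinates with finite fourth moment. We put
\[
\rho(R)=\max\{|f_1|_\infty,\|f_2\|,\|f_3\|,\|f_4\|\}.
\]
\end{definition}

We have $\E R^2=\sum_qq!|f_q|^2$. Let $\E_j$ integrate out all variables at site $j$, and let $D_j=1-\E_j$. The gradient $\partial_jR=(\partial_{j,u}R)_u$ does not depend on $\zeta_j$, and $D_jR=\la\zeta_j,\partial_jR\ra$.

We use three standard inequalities. First, let $U_j^{(1)},\dots,U_j^{(q)}$ be centered vectors given by fixed functions of $\zeta_j$, and let the array $f$ vanish when two sites coincide. Terms with different sets of sites are orthogonal, so
\begin{equation}\label{orth}
\Big\|\sum f(\alpha_1,\dots,\alpha_q)U^{(1)}_{\alpha_1}\cdots U^{(q)}_{\alpha_q}\Big\|_2\le C|f|\prod_i\|U_1^{(i)}\|_2 ,
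\end{equation}
where $C$ depends only on $q$ and the dimensions of the vectors.

Second, if $U$ is a constant plus a form that involves only coordinates with finite fourth moment, then
\begin{equation}\label{hyper}
\|U\|_4\le C\|U\|_2 .
\end{equation}
Indeed, the martingale differences of $U$ are $\la\zeta_j,U_j\ra$, where the entries of $U_j$ are of the same type and of lower order. The inequalities of Burkholder and Minkowski give $\|U-\E U\|_4^2\le C\sum_j\|U_j\|_4^2$. Since $\sum_j\|U_j\|_2^2=\Var\, U$, induction on the order proves \eqref{hyper}.

Third, for any square integrable $U_j$ with $\E_jU_j=0$,
\begin{equation}\label{div}
\Big\|\sum_jU_j\Big\|_2^2=\sum_{j,k}\E(D_kU_j)(D_jU_k)\le\sum_{j,k}\|D_kU_j\|_2^2,
\end{equation}
because the $D_j$ are commuting orthogonal projections.

\begin{lemma}\label{contr}
Let $G$ and $S$ be regular forms. Suppose that $\rho(G)\le\rho$ and that the kernels $g$ of $S$ of order at least two satisfy $\|g\|\le\rho$. Put $v_j(S)=\|\partial_jS\|_4^2+\sum_k\|D_k\partial_jS\|_4^2$. Then
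\begin{equation}\label{infl}
\max_jv_j(G)\le C\rho^2,\qquad\sum_jv_j(S)\le C\E S^2,
\end{equation}
and for every $\mathcal U\subset\{1,\dots,d\}$,
\begin{equation}\label{vargam}
\Var\Big(\sum_j\sum_{u\in\mathcal U}\partial_{j,u}G\,\partial_{j,u}S\Big)\le C\rho^2(\E G^2+\E S^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $g_q$ be the kernels of $S$. By \eqref{hyper} and orthogonality,
\[
v_j(S)\le C\|\partial_jS\|_2^2=C\sum_{q,u}q\,q!\,|g_q((j,u),\cdot)|^2 .
\]
Summing over $j$ gives the second part of \eqref{infl}. The same bound for $G$ gives the first part, since the length of a row of a matrix is at most its operator norm.

For \eqref{vargam}, consider one kernel $f$ of $G$, of order $q$, and one kernel $g$ of $S$, of order $q'$. Set $f$ to zero unless its first index $(j,u)$ has $u\in\mathcal U$. This increases neither $|f|$ nor $\|f\|$. Multiply out the two derivatives, and group the terms according to which of the remaining indices of $f$ share a site with which indices of $g$. At each shared site $k$ write
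\[
\zeta_{k,u}\zeta_{k,u'}=\delta_{uu'}+(\zeta_{k,u}\zeta_{k,u'}-\delta_{uu'}).
\]
The second term is centered, and it is square integrable by regularity.

We obtain a constant and a bounded number of sums of the type \eqref{orth}. In each of them, $t\ge1$ pairs of indices of $f$ and $g$ are identified and summed out, namely the first pair and the pairs carrying $\delta_{uu'}$. This summation may be taken without restriction, since each kernel vanishes on repeated sites. The coefficients of the sum therefore form part of the entries of the contraction $f\otimes_tg$, and have Euclidean norm at most $|f\otimes_tg|$.

The contraction is a matrix product. If $t<q$, then $|f\otimes_tg|\le\|f\||g|\le\rho|g|$. If $t=q<q'$, then $|f\otimes_tg|\le\|g\||f|\le\rho|f|$. The case $t=q=q'$ is the constant. Now \eqref{orth} gives \eqref{vargam}.
\end{proof}

\begin{prop}\label{stein}
Suppose that $\E|\zeta_1|^3<\infty$. Let $R$ be a regular form with $\E R^2=1$, and let $Y$ be a linear form with $\E RY=0$. Then
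\[
\dk(R+Y,Z+Y)\le C\rho(R)(1+\E Y^2).
\]
\end{prop}

\begin{proof}
Write $\rho=\rho(R)$ and $\epsilon=\rho(1+\E Y^2)$.

\emph{Step 1: splitting off a bounded part.} Let $\mathcal P$ be the finite-dimensional space of polynomials of degree at most two in $\zeta_1$, modulo almost sure equality. For large $M_0$, the expression $\E fg1(|\zeta_1|\le M_0)$ is an inner product on $\mathcal P$. Let $q_M\in\mathcal P$ represent the functional $f\mapsto\E f1(|\zeta_1|>M)$. Since $q_M\to0$ as $M\to\infty$, we can fix $M>M_0$ with $|q_M|\le1$ almost surely on $\{|\zeta_1|\le M_0\}$. Then
\[
\omega(\zeta_1)=\tfrac14\{1(|\zeta_1|\le M)+q_M1(|\zeta_1|\le M_0)\}
\]
lies in $[0,1/2]$, and $\E f\omega=\frac14\E f$ for all $f\in\mathcal P$.

Given the $\zeta_j$, draw independent Bernoulli variables $\chi_j$ with means $\omega(\zeta_j)$, and put
\[
\zeta_j^1=2\chi_j\zeta_j,\qquad\zeta_j^0=\tfrac2{\sqrt3}(1-\chi_j)\zeta_j .
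\]
The vectors $(\zeta_j^1,\zeta_j^0)\in\mathbb R^{2d}$ are i.i.d.\ and centered with identity covariance, and $\zeta_j^1$ is bounded. Substituting $\zeta_j=\frac12\zeta_j^1+\frac{\sqrt3}2\zeta_j^0$, we regard $R$ and $Y$ as forms in these vectors. This does not increase $\rho(R)$. Denote the two halves of $\partial_j$ by $\partial_j^1$ and $\partial_j^0$.

Let $R_0$ consist of the monomials of $R$ with no factor from $\zeta^1$, and let $R_1=R-R_0$. These are orthogonal. In terms of the original kernels, $\E R_0^2=\sum_q(3/4)^qq!|f_q|^2\le3/4$. Also $\E R_0Y=\frac34\E RY=0$, and hence $\E R_1Y=0$. Dividing $R$ and $Y$ by $\|R_1\|_2\in[1/2,1]$, we may assume that
\[
\E R_1^2=1,\qquad\tau_0^2:=\E R_0^2\le3 .
\]
We must then compare $R+Y$ with $Z+\tau_0Z'+Y$, where $Z'$ is another independent standard normal variable.

For $i=0,1$, obtain $G_i$ from $R_i$ by dividing each monomial by its number of factors from $\zeta^i$. Then, for any form $S$,
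\begin{equation}\label{euler}
R_i=\sum_j\la\zeta_j^i,\partial_j^iG_i\ra,\qquad\E\sum_j\la\partial_j^iG_i,\partial_j^iS\ra=\E R_iS .
\end{equation}
The kernels of $R_i$ and $G_i$ arise from those of $R$ by multiplying a bounded number of blocks by numbers in $[0,1]$. So these forms are regular, and $\rho(R_i)+\rho(G_i)\le C\rho$.

\emph{Step 2: resampling the bounded part.} Let $\zeta_j^*$ be $\chi_j$ times an independent vector whose law is that of $\zeta_j^1$ given $\chi_j=1$. Interchanging $\zeta_j^1$ and $\zeta_j^*$ preserves the joint law. For a function $U$ of $(\zeta^1,\zeta^0)$, let $U^{(j)}$ be its value when $\zeta_j^1$ is replaced by $\zeta_j^*$, and let $\Delta_jU=U-U^{(j)}$. For a form, $\Delta_jS=\la\zeta_j^1-\zeta_j^*,\partial_j^1S\ra$. Since $\zeta_j^*$ has conditional mean zero, exchangeability and \eqref{euler} give, for bounded $U$,
\begin{equation}\label{ibp}
\E R_1U=\tfrac12\sum_j\E\,\Delta_jG_1\Delta_jU .
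\end{equation}

Put $\Gamma_S=\frac12\sum_j\Delta_jG_1\Delta_jS$. We claim that for $S\in\{R_1,Y\}$,
\begin{equation}\label{two}
\|\Gamma_S-\E R_1S\|_2\le C\epsilon,\qquad\Big\|\sum_j|\Delta_jG_1|\Delta_jS\Big\|_2\le C\epsilon .
\end{equation}
Let $U_j$ be either $\frac12\Delta_jG_1\Delta_jS-\la\partial_j^1G_1,\partial_j^1S\ra$ or $|\Delta_jG_1|\Delta_jS$. Then $\E_jU_j=0$: in the first case because $\zeta_j^1-\zeta_j^*$ has covariance $2\mb I_d$, and in the second by antisymmetry. Moreover $\|U_j\|_2\le C\|\partial_jG_1\|_4\|\partial_jS\|_4$. For $k\ne j$, compare $U_j$ with the same expression in which both gradients are replaced by their images under $\E_k$. The latter does not depend on site $k$, so
\[
\|D_kU_j\|_2\le C\big(\|D_k\partial_jG_1\|_4\|\partial_jS\|_4+\|\partial_jG_1\|_4\|D_k\partial_jS\|_4\big).
\]
By \eqref{div} and \eqref{infl}, $\|\sum_jU_j\|_2^2\le C\sum_jv_j(G_1)v_j(S)\le C\epsilon^2$. Together with \eqref{vargam} and \eqref{euler}, this proves \eqref{two}.

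\emph{Step 3: replacing $R_1$ by $Z$.} The function
\[
\psi(x,t)=\Phi(\min(x,t))\{1-\Phi(\max(x,t))\}/\phi(x)
\]
solves $\psi_x-x\psi=1(x\le t)-\Phi(t)$. On the diagonal, derivatives are taken from the side $x<t$. We have $|\psi|,|\psi_x|\le1$ by \cite[Lemma 2.3]{CGS}, and
\[
\psi_t=\phi(t)\{1(x>t)-\Phi(x)\}/\phi(x).
\]
If $x\le\min(t,0)$, then $|\psi_t|\le e^{-t^2/2}$. If $0<x\le t$, then $|\psi_t|\le e^{-(t-x)^2/2}$. The case $x>t$ is symmetric. Hence $|\psi_t|\le1$ and $|t\psi_t|\le1+|x|$. Off the diagonal,
\[
\psi_{xx}=\psi+x\psi_x,\qquad\psi_{xt}=x\psi_t-\phi(t),\qquad\psi_{tt}=-t\psi_t .
\]
Adding $(x-t)_+$ cancels the jumps of both first derivatives. Thus $\psi+(x-t)_+$ is $C^1$, with second derivatives bounded by $C(1+|x|)$ on each side of the diagonal.

Fix $z$, put $t=z-R_0-Y$, and evaluate $\psi$ and its derivatives at $(R_1,t)$. Since $\Delta_jR_0=0$, Taylor's formula gives $\Delta_j\psi=\psi_x\Delta_jR_1-\psi_t\Delta_jY+e_j$, where
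\[
|e_j|\le C(1+|R_1|+|R_1^{(j)}|)\{(\Delta_jR_1)^2+(\Delta_jY)^2\}+\Delta_j(R_1+Y)\,\Delta_j1(R+Y>z).
\]
The last product is nonnegative and bounds the remainder of $(x-t)_+$. By \eqref{ibp},
\[
\Pr(R+Y\le z)-\E\Phi(t)=\E(1-\Gamma_{R_1})\psi_x+\E\,\Gamma_Y\psi_t-\tfrac12\sum_j\E\, e_j\Delta_jG_1 .
\]
The first two terms are $O(\epsilon)$ by \eqref{two}. The linear part of $R_1$ involves only $\zeta^1$, so $\|R_1\|_4\le C$ by \eqref{hyper}. By H\"older's inequality and \eqref{infl}, the first part of the bound for $e_j$ contributes at most
\[
C\sum_j\|\partial_jG_1\|_4\big(\|\partial_jR_1\|_4^2+|\partial_jY|^2\big)\le C\epsilon .
\]
By exchangeability and \eqref{two}, the second part contributes at most
\[
\E\Big[1(R+Y>z)\sum_j|\Delta_jG_1|\Delta_j(R_1+Y)\Big]\le C\epsilon .
\]
Therefore $|\Pr(R+Y\le z)-\E g(R_0+Y)|\le C\epsilon$, where $g(x)=\Phi(z-x)$.

\emph{Step 4: replacing $R_0$ by $\tau_0Z'$.} The function $g$ has bounded derivatives, so third moments now suffice. Let $S_u=uR_0+\sqrt{1-u^2}\,\tau_0Z'+Y$. For $0<u<1$, Gaussian integration by parts gives
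\[
\frac d{du}\E g(S_u)=\E R_0g'(S_u)-u\tau_0^2\E g''(S_u).
\]
Expand $g'(S_u)$ around $\E_jS_u$, integrate over site $j$, and then change $g''(\E_jS_u)$ back to $g''(S_u)$. This yields
\[
\E\la\zeta_j^0,\partial_j^0G_0\ra g'(S_u)=\E\la\partial_j^0G_0,\partial_j^0S_u\ra g''(S_u)+O\big(\E|\partial_jG_0||\partial_jS_u|^2\big).
\]
The errors sum to $O(\epsilon)$ by \eqref{infl}. By \eqref{euler} and \eqref{vargam}, the sum $\sum_j\la\partial_j^0G_0,\partial_j^0S_u\ra$ has mean $u\tau_0^2$ and standard deviation $O(\epsilon)$. So the derivative is $O(\epsilon)$, uniformly in $u$ and $z$. Integration over $u$ finishes the proof.
\end{proof}

\subsection{The expansion and the variances}

Let $\pi_k$ be the Appell polynomials of $\xi_1$ (see \cite{AT}), defined by the formal identity $\sum_k\pi_k(x)t^k/k!=e^{tx}/\E e^{t\xi_1}$ up to order $t^4$. Then $\pi_k$ is monic of degree $k$, $\pi_1(x)=x$, and $\E\pi_k(\xi_1)=0$ for $k\ge1$. Apply the Gram--Schmidt procedure to $\pi_1(\xi_j),\dots,\pi_4(\xi_j)$, discarding zero vectors, and call the result $\zeta_j\in\mathbb R^d$. Its first coordinate is $\xi_j$, and $d=4$ exactly when $\xi_1$ has at least five support points. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $\xi_1,\dots,\xi_n$.

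\begin{lemma}\label{quartic}
Let $K$ be any symmetric array of order four, and let $F_K=\la K,\xi^{\otimes4}\ra-\E\la K,\xi^{\otimes4}\ra$. Then $F_K$ is a form in $\zeta$. If $\E\xi_1^{12}<\infty$, it is regular and $\E|\zeta_1|^3<\infty$. Moreover, under eight moments:
\begin{enumerate}
\item[(a)] $\rho(F_K-\Pi F_K)\le C\|K\|_*$ and $|\E F_K\xi_j-4\nu_3K_j^{[1]}|\le C\|K\|_*$. In particular, $\rho(F_K)\le C\|K\|_*$ if $\nu_3=0$.
\item[(b)] $\E F_K^2\le C(|K|^2+|K^{[2]}|^2+|K^{[1]}|^2)$.
\item[(c)] If $d=4$, then $\E(F_K-\Pi F_K)^2\ge c(|K|^2+|K^{[2]}|^2)$.
\end{enumerate}
For a symmetric matrix $\mb M$, all this holds for $F_K+\xi'\mb M\xi-\tr\mb M$ after $K^{[2]}$ is replaced by $K^{[2]}+\mb M/6$.
\end{lemma}

\begin{proof}
Let $\xi^{\diamond q}$ be the array obtained from $\xi^{\otimes q}$ by replacing each power $\xi_j^k$ in each entry by $\pi_k(\xi_j)$. Compare the terms of degree four in
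\[
e^{\la t,\xi\ra}=\E e^{\la t,\xi\ra}\prod_j\sum_k\pi_k(\xi_j)t_j^k/k! .
\]
This gives, first for $K=t^{\otimes4}$ and then by linearity for every symmetric $K$,
\begin{equation}\label{wick}
F_K=\la K,\xi^{\diamond4}\ra+6\la K^{[2]},\xi^{\diamond2}\ra+4\nu_3\la K^{[1]},\xi\ra .
\end{equation}
Also $\xi'\mb M\xi-\tr\mb M=\la\mb M,\xi^{\diamond2}\ra$. The argument below uses only \eqref{wick}, so it covers the last assertion too.

By \eqref{wick}, $F_K$ is multilinear in the vectors $(\pi_k(\xi_j))_{1\le k\le4}$. Consider its kernel at $((j_1,k_1),\dots,(j_q,k_q))$, with distinct sites. If $\sum k_i=4$, this is a positive combinatorial constant times the entry of $K$ in which $j_i$ is repeated $k_i$ times. If $\sum k_i=2$, the same holds with $K^{[2]}$. If $\sum k_i=1$, it is $4\nu_3K^{[1]}_{j_1}$. Otherwise it is zero.

Passing to $\zeta$ is a fixed linear substitution at each site, invertible if $d=4$. Subtracting $\Pi F_K$ changes only the coefficients of the single variables $\xi_j$. This proves (b) and (c). Kernels of order at least two involve only polynomials of degree at most three, which gives regularity under twelve moments.

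For (a), fix $k_1,\dots,k_q$ with $q\ge2$. Before distinctness of the sites is imposed, each flattening of the corresponding block is a constant times a submatrix of $K^{[2]}$ or of a flattening of $K$. Now impose the conditions $j_i\ne j_{i'}$ one at a time. If both indices are on the same side of the flattening, this deletes rows or columns. If they are on opposite sides, it subtracts a block diagonal part of the matrix, and so at most doubles the norm. Hence the kernels of order at least two have norm at most $C\|K\|_*$. Finally, apart from $4\nu_3\la K^{[1]},\xi\ra$, the linear part has the coefficients $K_{jjjj}$ and $6K^{[2]}_{jj}$, which are at most $6\|K\|_*$ in absolute value.
\end{proof}

From now on $K$ is again the array of $F$. Put
\[
W=F/s,\qquad N=Q_2^2/\E Q_2^2-1 .
\]
Then $T^*=W/(1+N)$ whenever $r\neq0$.

Let $a_i$ be the rows of $\mb A$ and let $\mb V=\mb A'\mb A$. The array of $Q_4$ is $L=\sum_ia_i^{\otimes4}$, the array $J$ of $Q_2^2$ is the symmetrization of $\mb V\otimes\mb V$, and $K=L-\lambda J$.

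\begin{lemma}\label{norms}
We have $|J|\le m$, $\|J\|_*\le2m$, $\|L\|\le h$, and
\begin{gather*}
\lambda\le Ch/m,\qquad\|K\|_*\le Ch,\qquad|K^{[1]}-\mb A'w|\le Ch,\\
s\le Ch\sqrt m,\qquad\|N\|_2\le Cm^{-1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
Since $\|\mb V\|=1$, we have $\|J\|\le|J|\le|\mb V|^2\le m$. Also
\[
J^{[2]}=(m\mb V+2\mb V^2)/3,\qquad J^{[1]}_j=\sum_lv_{jl}v_{ll}.
\]
So $\|J^{[2]}\|\le m$, $|J^{[2]}|\le m^{3/2}$ and $|J^{[1]}|\le\sqrt m$. As $\E Q_2^2\ge m^2$, Lemma \ref{quartic}(b) gives the bound for $N$.

Let $\mb A_k$ be the matrix with rows $a_i^{\otimes k}$. Then $\mb A_k\mb A_k'$ is the $k$th Hadamard power of $\mb B$, whose norm is at most $h^{k-1}$ by Schur's inequality. The flattenings of $L$ are the matrices $\mb A_k'\mb A_{4-k}$, so $\|L\|\le h$. Further,
\[
|L|^2=\sum_{i,j}b_{ij}^4\le h^2m,\qquad L^{[2]}=\mb A'{\rm diag}(b_{ii})\mb A,\qquad L^{[1]}=\mb A'w .
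\]
Thus $\|L^{[2]}\|\le h$, $|L^{[2]}|^2\le h^2m$ and $|L^{[1]}|^2\le\sum_ib_{ii}^3\le h^2m$. Finally $\E Q_4\le C\sum_ib_{ii}^2\le Chm$, which bounds $\lambda$. The remaining assertions follow from $K=L-\lambda J$ and Lemma \ref{quartic}(b).
\end{proof}

\begin{lemma}\label{lower}
Under the assumptions of Theorem \ref{th1}, put $\Lambda^2=\sum_{i,j}p_{ij}^4$. There are constants, depending only on $\kappa$ and the law of $\xi_1$, such that $\gamma\le c$ implies
\[
s\ge c\Lambda,\qquad h/s\le C\gamma,\qquad\tau\ge c .
\]
\end{lemma}

\begin{proof}
The diagonal entries of $\mb D/\|\mb P\mb D\|$ lie in $[\kappa^{-1},\kappa]$. Hence each entry of $L$ is within a factor $\kappa^4$ of its value under $H_0$, where $|L|=\Lambda$. So $|L|\ge c\Lambda$. Similarly,
\[
h\le\kappa^2\gamma\Lambda,\qquad|w|^2\le\sum_ib_{ii}\sum_ja_{ij}^4\le\kappa^4\Lambda^2 .
\]
For small $\gamma$, Lemma \ref{norms} gives $|K|\ge|L|-Ch\ge c\Lambda$ and $|K^{[1]}|\le|w|+Ch\le C|K|$. By Lemma \ref{quartic}(c) and (b),
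\[
s^2\tau^2\ge c(|K|^2+|K^{[2]}|^2)\ge c\max(s^2,\Lambda^2).
\]
All three assertions follow.
\end{proof}

\subsection{The proof of Theorem \ref{th2}}

Part (i) is immediate from Lemma \ref{norms}. Write $Y=\Pi W=\sum_j\ell_j\xi_j$ and $R=W-Y$. Then $\|R\|_2=\tau$, and $\rho(R)\le C\theta$ by Lemma \ref{quartic}.

\emph{Part (ii).} Here $m\to\infty$, so $N\to0$ and $T^*-W\to0$ in probability. Truncating, centering and standardizing $\zeta_j$, we obtain bounded centered vectors $\hat\zeta_j$ with identity covariance and with $\epsilon=\|\hat\zeta_1-\zeta_1\|_2$ as small as we like. Substitute them for $\zeta_j$ in $R$ and $Y$. This preserves variances and orthogonality. By \eqref{orth} and a telescoping sum, it changes $R$ and $Y$ by at most $C\epsilon$ in $L^2$.

The L\'evy distance is bounded by $\dk$, and also by the power $2/3$ of the $L^2$ distance. By Proposition \ref{stein}, the L\'evy distance between $W$ and $Y+\tau Z$ is therefore at most
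\[
\min\{(2\tau)^{2/3},\ C\epsilon^{2/3}+C_\epsilon\theta/\tau^3\}.
\]
Letting first $n\to\infty$ and then $\epsilon\to0$ proves the first assertion.

If $|\ell|_\infty\to0$, then $Y+\tau Z\cd Z$ by Lindeberg's theorem. Conversely, suppose that $Y+\tau Z\cd Z$ but $|\ell|_\infty\not\to0$. Along a subsequence, some $\ell_{j_n}$ has a nonzero limit and the sum of the other terms converges in law. By Cram\'er's decomposition theorem $\xi_1$ is normal. It is then symmetric, so $\ell=0$, a contradiction.

\emph{Part (iii).} As in Fieller's treatment of ratios, we clear the denominator. On $\{r\ne0\}$,
\[
T^*\le x\iff W-xN\le x .
\]
Choose $\delta=Cm^{-1/2}\ge\|N\|_2$, and note that $\Pr(r=0)=\Pr(N=-1)\le\delta$. Let $|x|\le x_0:=\tau/(2\delta)$. The variable $W-xN$ is the centered quartic polynomial with array $K/s-xJ/\E Q_2^2$, whose $\|\cdot\|_*$ norm is at most $\theta+2x_0/m\le C\theta$. Put
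\[
Y_x=Y-x\Pi N,\qquad\tau_x=\|W-xN-Y_x\|_2 .
\]
Then $\|Y_x\|_2\le2$ and $|\tau_x-\tau|\le|x|\delta\le\tau/2$. After division by $\tau_x$, Lemma \ref{quartic} and Proposition \ref{stein} give
\[
|\Pr(W-xN\le x)-\Pr(Y_x+\tau_xZ\le x)|\le C\theta/\tau^3 .
\]

To compare the last probability with $H(x)$, let $(Y(u),\tau(u))$, $0\le u\le1$, interpolate linearly from $(Y,\tau)$ to $(Y_x,\tau_x)$. Put $t_u=(x-Y(u))/\tau(u)$. Since $|x|\le2|t_u|+|Y(u)|$,
\[
\Big|\frac d{du}\Phi(t_u)\Big|\le\frac2\tau\phi(t_u)|x|(|\Pi N|+\delta|t_u|)\le\frac C\tau(1+|Y(u)|)(|\Pi N|+\delta).
\]
The right side has expectation at most $C\delta/\tau$. Thus $|\Pr(T^*\le x)-H(x)|\le C\theta/\tau^3$ for $|x|\le x_0$. For $|x|>x_0$, monotonicity gives the same bound with the additional term $\Pr(|Y+\tau Z|\ge x_0)\le1/x_0=2\delta/\tau$.

If $\nu_3=0$, Lemma \ref{quartic}(a) allows us to repeat the argument with $\Pi$ replaced by zero. Then $Y$, $\tau$ and $H$ are replaced by $0$, $1$ and $\Phi$.

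\emph{Part (iv).} Sufficiency follows from (ii). For necessity, note that $r$ is a standard normal vector in an $m$-dimensional subspace. Therefore
\begin{equation}\label{indep}
W=T^*(1+N),\qquad T^*\text{ and }N\text{ are independent},
\end{equation}
and so $\E(T^*)^2\le1$. Also $T^*$ is a polynomial of degree at most four in the uniformly distributed direction $r/|r|$. By equivalence of norms, $|T^*|\le C_m$ for a constant depending only on $m$. Hence
\begin{equation}\label{smallm}
\dk(T^*,\Phi)\ge1-\Phi(C_m)>0 .
\end{equation}
So $T^*\cd Z$ forces $m\to\infty$, and then $W\cd Z$. By Gaussian hypercontractivity, $\|W\|_q\to\|Z\|_q\le\sqrt q$ for each fixed $q\ge2$.

We now use a consequence of Adamczak and Wolff \cite[Theorem 1.3]{AW}, which extends Lata\l a's moment estimates. If $f$ is a polynomial of degree four and $\xi$ is a standard normal vector, then, with an absolute constant $c$,
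\[
\|f(\xi)-\E f(\xi)\|_q\ge cq\big(\|\E\nabla^4f(\xi)\|+\|\E\nabla^2f(\xi)\|\big),\qquad q\ge2 .
\]
For $F$ the two arrays are $24K$ and $12K^{[2]}$. Thus $\limsup\|K\|_*/s\le C/\sqrt q$ for every $q$, and $\theta\to0$. \qed

\subsection{The proof of the main theorem}

\subsubsection{Parts (i) and (ii)}
We may assume that $\gamma$ is small, since otherwise (ii) is trivial. By Lemma \ref{lower}, $\theta\le Ch/s\le C\gamma$ and $\tau\ge c$. Part (ii) now follows from Theorem \ref{th2}(iii) and \eqref{gamma}.

Since $H$ has a density bounded by $1/\tau$, Theorem \ref{th2}(ii) gives $\dk(T^*,H)\to0$ when $\gamma\to0$. By Lemmas \ref{quartic} and \ref{norms},
\[
|\ell-4\nu_3\mb A'w/s|_\infty\le Ch/s\to0,
\]
which gives the criterion in (i).

\subsubsection{An unfavorable design}
From here on $H_0$ holds and $m=n-p$.

\begin{lemma}\label{flat}
If $2\le m\le n/2$, there is an $n\times n$ orthogonal projection of rank $m$ with all $p_{ii}=m/n$ and $\sum_{i,j}p_{ij}^4\le C(1+m^4/n^3)$.
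\end{lemma}

\begin{proof}
Choose $\lfloor m/2\rfloor$ of the pairs $\{\pm1\},\dots,\{\pm\lfloor(n-1)/2\rfloor\}$ in $\mathbb Z/n\mathbb Z$ uniformly at random. Let $\Omega$ be their union, together with $0$ if $m$ is odd. Then
\[
p_{jk}=\frac1n\sum_{\omega\in\Omega}e^{2\pi{\rm i}\omega(j-k)/n}
\]
defines a real orthogonal projection of rank $m$ with constant diagonal. Moreover, $n^2\sum p_{jk}^4$ is the number of quadruples in $\Omega^4$ with sum zero.

A quadruple that meets $t$ of the pairs lies in $\Omega^4$ with probability at most $(Cm/n)^t$. The number of such quadruples with sum zero is at most $Cn^t$ for $t\le2$. For $t=3,4$ it is at most $Cn^{t-1}$, because some pair is met only once and that entry is determined by the others. The expected count is thus at most $C(m^2+m^4/n)$, and some $\Omega$ has the required property.
\end{proof}

Suppose that $m\to\infty$ and $m/n\to0$. Let $k=\lceil m^4/n^3\rceil=o(m)$ and take
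\begin{equation}\label{bad}
\mb P=\mb I_k\oplus\mb P_0 ,
\end{equation}
where $\mb P_0$ is given by Lemma \ref{flat} with size $n-k$ and rank $m-k$. Its diagonal entries equal $\eta=(m-k)/(n-k)\to0$.

For this design $\sum p_{ij}^4=O(k)$ and $\sum p_{ii}^2=\eta m+O(k)$. Since
\[
\E Q_4=3\sum_ip_{ii}^2+(\E\xi_1^4-3)\sum_{i,j}p_{ij}^4,\qquad\E Q_2^2=m^2+O(m),
\]
we get $\lambda(m+2)/3=\eta+O(k/m)$. In particular $\lambda m\to0$. The matrix
\[
K^{[2]}=\mb P\{{\rm diag}(p_{ii})-\tfrac13\lambda(m+2)\mb I_n\}\mb P
\]
has the blocks $O(1)\mb I_k$ and $O(k/m)\mb P_0$, so $|K^{[2]}|^2=O(k)$. Also $|K|+|K^{[1]}|=O(\sqrt k)$, because $|w|^2\le|L|^2=\sum p_{ij}^4$. On the other hand, $K_{jjjj}=1-\lambda$ for $j\le k$. Lemma \ref{quartic} therefore gives $s^2\asymp k$.

Expanding $Q_2^2$ around $m$, we write
\begin{equation}\label{dec}
F=F_1+F_2-\Xi,\qquad\Xi=\lambda\{(Q_2-m)^2-\Var\, Q_2\}.
\end{equation}
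Here $F_1$ and $F_2$ are the centered sums of $r_i^4-2\lambda mr_i^2$ over $i\le k$ and over $i>k$. They are independent, and $r_i=\xi_i$ for $i\le k$. Moreover $\E|\Xi|\le C\lambda m\to0$.

\subsubsection{Part (iii)}
Sufficiency follows from (i). If $m/n^{3/4}\to\infty$ and $\nu_3\ne0$, then (i) and Example \ref{ex1} show that the normal limit can fail.

It remains to treat a subsequence along which $m/n^{3/4}$ is bounded. We may assume that $m$ is constant or tends to infinity. If $m\ge2$ is constant, take $\mb P=\mb I_m\oplus\mb 0$. Then $K_{1122}\ne0$, so $b>0$ by Lemma \ref{quartic}(c). The law of $T^*$ is fixed and has bounded support, so it is not normal.

If $m\to\infty$, take \eqref{bad}. Now $k$ is bounded and $s\asymp1$. By \eqref{dec}, $T^*$ is the sum of $\xi_1^4/s$, a tight variable independent of $\xi_1$, and a term tending to zero in probability. A normal limit along any subsequence would make $\xi_1^4$ normal, by Cram\'er's theorem. This is impossible, as $\xi_1^4$ is nonnegative and not constant.

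\subsubsection{Part (iv)}
The upper bound is (ii). Suppose that the lower bound fails, so that the ratio of $\sup_{\mb X}\dk(T^*,\Phi)$ to $\min\{1,n^{3/2}/m^2\}$ tends to zero along some sequence of pairs $(n,p)$. By \eqref{smallm}, $m\to\infty$. By the proof of (iii), $m^4/n^3\to\infty$. Passing to a subsequence, we are in one of two cases.
\begin{itemize}
\item[(A)] $m/n\to0$. We use the design \eqref{bad}.
\item[(B)] $m/n$ is bounded away from zero. We use $\mb P=\mb I_m\oplus\mb 0$ and put $k=m$. Then $\lambda=3/(m+2)$, and \eqref{dec} holds with $F_2=0$ and $\|\Xi\|_2=O(1)$.
\end{itemize}
In both cases $k\to\infty$, $s^2\asymp k$ and $k^{-1/2}\asymp n^{3/2}/m^2$.

Let $g(x)=xe^{-x^2/2}$. This function is odd, so conditioning on $N$ in \eqref{indep} gives
\[
|\E g(W)|=|\E g(T^*(1+N))-\E g(Z(1+N))|\le\dk(T^*,\Phi)\int|g'| .
\]
We shall reach a contradiction by showing that $|\E g(W)|\ge ck^{-1/2}$. We first claim that, with $s_2^2=\Var\, F_2$,
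\begin{equation}\label{reduce}
\E g(W)=\E g\{(F_1+s_2Z)/s\}+o(k^{-1/2}).
\end{equation}

In case (A), removing $\Xi$ costs $O(\E|\Xi|/s)=o(k^{-1/2})$. Apply Lemma \ref{quartic} to $F_2$, with $\mb M=-2\lambda m\mb P_0$, and Lemma \ref{norms} to $\mb P_0$. We obtain
\[
\rho(F_2)\le C(\eta+\lambda m)=o(1),\qquad s_2^2\ge c(n-k)\eta^4\ge ck .
\]
Proposition \ref{stein} with $Y=0$ gives $\dk(F_2,s_2Z)=o(k^{-1/2})$. Since $F_1$ and $F_2$ are independent, \eqref{reduce} follows.

In case (B),
\[
\E g(W)=\E g(F_1/s)-s^{-1}\E\,\Xi g'(F_1/s)+O(1/k).
\]
Here $2\lambda m\to6$, and $Z^4-6Z^2$ is uncorrelated with $Z^2$. So $F_1/s$ and $(Q_2-m)/\sqrt{2m}$ converge jointly to independent standard normal variables. As $\Xi$ is centered and bounded in $L^2$, it follows that $\E\,\Xi g'(F_1/s)\to0$. This proves \eqref{reduce}.

Finally, replace the $k$ summands of $F_1$ one at a time by centered normal variables of the same variance, expanding $g$ to third order. The fourth order remainders total $O(1/k)$. By Lyapunov's theorem, the intermediate sums converge to $Z$ uniformly over the steps. The last sum is symmetric and contributes zero. Hence
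\[
\E g\{(F_1+s_2Z)/s\}=\frac{k\mu_3}{6s^3}\,\E g'''(Z)+o(k^{-1/2}),
\]
where $\mu_3$ is the third central moment of $Z^4-2\lambda mZ^2$. It tends to $9504$ in case (A) and to $1728$ in case (B). Also
\[
\E g'''(Z)=\E(Z^4-3Z^2)e^{-Z^2/2}=-\frac3{4\sqrt2}\ne0 .
\]
Thus $|\E g(W)|\ge ck^{-1/2}$, and Theorem \ref{th1} is proved. \qed

\end{document}
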